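\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\bu{{\bf u}}
\def\Abu{A_{\bf u}}
\def\fdan{f^\delta_{\alpha,N}}
\def\calR{\mathscr{R}}
\def\M{\mathcal{M}}
\def\Dic{\mathcal{D}}

\begin{document}

\title{Convex regularization in statistical inverse learning\\ at all noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Tikhonov regularization with a power of a Banach space norm, when $Af$ is observed at $N$ i.i.d.~design points with noise level $\delta\geq0$. The Bregman distance rates of Bubba, Burger, Helin and Ratti saturate at the Monte Carlo level $1/N$, and these authors asked whether and when that level can be passed. We show that the answer is governed by the shattering numbers of $A$. Suppose they are of order $n^{-a}$, $a\neq1$, and the source element is bounded. For scalar observations and the squared norm of any 2-convex space, the minimax risk over all designs is then of order
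\[
(\delta^2/N)^{\frac{2a}{4a+1}}+N^{-2\min\{a,1\}},
\]
and Tikhonov regularization attains it. If the problem is invariant under a transitive compact group and the design is uniform, the second term improves to $N^{-2a}$ for every $a$. This follows from a sampling inequality without logarithmic loss that needs neither smoothness nor Hilbert structure. We apply the results to Besov penalties and to X-ray tomography with random angles.
\end{abstract}

\section{Introduction}

In statistical inverse learning an unknown object is recovered from indirect measurements at locations that the experimenter does not control. The error has two causes: the noise, and the information that a finite random sample misses. Most of the theory keeps the noise level fixed, and then the first cause hides the second. This paper determines how the two balance at every noise level.

Let $A$ be a linear operator from a Banach space $X$ to a space of functions on $U$. We observe
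\begin{equation}\label{eq:obs}
g_i^\delta=(Af^\dagger)(u_i)+\delta\epsilon_i,\qquad i=1,\dots,N,
\end{equation}
where the $u_i$ are drawn independently from an unknown design $\mu$, and we compute
\begin{equation}\label{eq:tik}
\fdan\in\operatorname*{arg\,min}_{f\in X}\Big\{\frac1{2N}\sum_{i=1}^N|(Af)(u_i)-g_i^\delta|^2+\alpha R(f)\Big\},\qquad R(f)=\frac1p\norm f^p .
\end{equation}
Blanchard and M\"ucke \cite{BM} found the minimax rates for Hilbert spaces and fixed $\delta$. Bubba, Burger, Helin and Ratti \cite{BBHR} began the study of convex penalties. For Besov norms with $1<p\le2$ and a bounded source element, they bounded the expected symmetric Bregman distance by
\begin{equation}\label{eq:old}
(\delta^2/N)^{1/3}+N^{-1}.
\end{equation}
The second term comes from an estimate
\begin{equation}\label{eq:Q}
\E\,\calR(\beta,\bu;f^\dagger)\lesssim\beta+N^{-Q}
\end{equation}
for the source term $\calR$, which is recalled in \eqref{eq:calR}. With $q$ conjugate to $p$, this estimate contributes $N^{-2Q/q}$ to the error, and Monte Carlo integration gives $Q=q/2$. The authors conjectured that special sampling schemes allow an improvement for small noise. They asked for which problems $Q>q/2$ is possible, and whether optimal rates can be reached \cite[remarks 4.9, 4.13 and section 7]{BBHR}.

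We answer these questions in terms of the shattering numbers $\phi(n)$ of $A$, defined in \eqref{eq:phi}. In a 2-convex space they always satisfy $\phi(n)\lesssim n^{-1/2}$. For a bounded source element our main contributions are as follows.
\begin{itemize}
\item If $\phi(n)\lesssim n^{-a}$ with $a\geq\frac12$, $a\neq1$, then for every design and $1<p\le2$ the rate \eqref{eq:old} can be replaced by
\begin{equation}\label{eq:new}
(\delta^2/N)^{\frac{2a}{4a+1}}+N^{-2\min\{a,1\}}
\end{equation}
(theorem \ref{thm:upper}). No special sampling scheme is needed.
\item For $p=2$ the rate \eqref{eq:new} is minimax optimal for \emph{each} scalar-valued operator with $\phi(n)\simeq n^{-a}$ on \emph{each} 2-convex space, uniformly in the noise level down to $\delta=0$ (theorem \ref{thm:minimax}). For such observations, \eqref{eq:Q} holds for all designs with some $Q>q/2$ exactly when $\phi(n)\lesssim n^{-a}$ for some $a>\frac12$ (corollary \ref{cor:Q}).
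\item For a problem that is invariant under a transitive compact group, uniform i.i.d.~sampling removes the saturation: the second term in \eqref{eq:new} becomes $N^{-2a}$ for all $a$ (theorems \ref{thm:inv} and \ref{thm:upper}). Theorem \ref{thm:invlower} gives a lower bound for this fixed design, which also applies to structured sampling.
\item For the tomography problem of \cite{BBHR} with a $C^k$ detector profile and uniform angles we obtain the rate $(\delta^2/N)^{\frac{2k+1}{4k+3}}+N^{-2k-1}$ (corollary \ref{cor:xray}).
\end{itemize}
We also treat source elements in $L^s(\mu)$. For these the worst case saturates at $N^{-2+2/s}$, so the level $1/N$ is a true barrier for square integrable sources.

Some gaps remain. At $a=1$ our bounds differ by logarithms. For $1<p<2$ we prove optimality only in the worst case over operators, and for $p=1$ we give only an upper bound. For the invariant design the bounds match when $\delta\gtrsim N^{-2a}$, and below that level they differ by a power of $\log(1/\delta)$. The observations are finite dimensional throughout.

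The analysis of \cite{BBHR} was extended to shearlets and $p=1$ in \cite{BR}, and other Banach space settings are studied in \cite{JR1,JR2}. Upper and lower bounds for $\ell^1$ penalties appear in \cite{RBHR}. To our knowledge, none of these works passes the Monte Carlo level. Estimate \eqref{eq:Q} is related to quadrature with random nodes and optimized weights. There, faster rates are known in Hilbert spaces, usually with logarithmic losses \cite{Bach,CSDR,Hay}; see also \cite{NSU} and the thinning method of \cite{DFGR}. The closest predecessor of theorem \ref{thm:inv} is the result of Krieg and Sonnleitner \cite{KS} that random points are optimal for recovering $W^k_\tau$ functions in $L^t$ when $t<\tau$. Their proof uses local polynomial reproduction. We use instead the type of the space and a superposition of random translates, an idea taken from Stein's maximal principle \cite{Stein}. We also rely on the entropy bounds of Rudelson and Vershynin \cite{RV}.

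Section \ref{sec:prelim} fixes the setting and section \ref{sec:source} bounds the source term. Convergence rates are derived in section \ref{sec:rates} and their optimality in section \ref{sec:lower}. Section \ref{sec:appl} contains the applications. Quoted results and two standard estimates are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

The constants $c,C$ and those hidden in $\lesssim$ and $\simeq$ never depend on $N$, $\delta$, $\mu$ or $f^\dagger$. For a random variable $\xi$ we write $\norm\xi_{(k)}=(\E|\xi|^k)^{1/k}$. A bound on $\norm\xi_{(k)}$ is always asserted for all $k\ge1$, with a constant depending on $k$.

\subsection{Sampling operator and shattering numbers}

Let $X$ be a separable real Banach space, $U\subset\R^d$ a Borel set and $V=\R^m$ with Euclidean norm $|\cdot|$. Let $A:X\to\mathcal C(U;V)$ be linear, put $A_uf=(Af)(u)$, and assume $|A_uf|\le\norm f$. As in \cite{BBHR}, $\Abu f=(A_{u_i}f)_{i=1}^N$ takes values in $V_N=V^N$, whose squared norm is $N^{-1}\sum_i|v_i|^2$. The empirical measure of the sample is $\mu_N$, and
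\[
\ip{A_\mu^*w}f=\int\ip{w(u)}{A_uf}\,\mu(du).
\]
Let $\Dic=\{A_u^*v: u\in U,\ |v|\le1\}\subset X^*$. The \emph{shattering numbers} of $A$ are
\begin{equation}\label{eq:phi}
\phi(n)=\sup_{z_1,\dots,z_n\in\Dic}\ \min_{\sum|c_i|=1}\Big\|\sum_{i=1}^nc_iz_i\Big\|_{X^*}.
\end{equation}
They are nonincreasing, and they invert the fat-shattering dimension of the image of the unit ball.

\begin{assumption}\label{ass:a}
There are $\kappa,a>0$ with $\phi(n)\le\kappa n^{-a}$ for all $n$.
\end{assumption}

In a Hilbert space this corresponds to the eigenvalue decay $n^{-2a}$ of $A_\mu^*A_\mu$, uniformly in $\mu$. The next lemma holds for any norm on $X$ in which the $A_u$ are uniformly bounded.

\begin{lemma}\label{lem:shatter}
(a) If $\phi(n)>y>0$, there are $z_1,\dots,z_n\in\Dic$ with $\norm{\sum c_iz_i}\geq y\sum|c_i|$ for all $c$, and there are $f_\sigma$, $\sigma\in\{\pm1\}^n$, with $\norm{f_\sigma}\le1$, $f_{-\sigma}=-f_\sigma$ and $\ip{z_i}{f_\sigma}=y\sigma_i$.

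(b) Let $z_i\in\Dic$ for $i\in I$, where $|I|\le n$. Suppose that for more than $2^{3n/8}$ vectors $\sigma\in\{\pm1\}^I$ a fixed ball of radius $B$ contains some $f_\sigma$ with $\sigma_i\ip{z_i}{f_\sigma}\ge y$ for all $i$. Then $\phi(\lceil n/16\rceil)\ge y/B$.
\end{lemma}

\begin{proof}
(a) Choose $z_i$ for which the minimum in \eqref{eq:phi} is some $y'>y$. By separation, the image of the unit ball under $f\mapsto(\ip{z_i}f)_i$ contains $(-y',y')^n$.

(b) Since $\sum_{j\le n/16}\binom nj\le2^{3n/8}$, the Sauer--Shelah lemma gives $\lceil n/16\rceil$ indices on which all sign patterns occur. For $c$ supported there, take $\sigma,\sigma'$ with the signs of $c$ and $-c$. Then
$2y\sum|c_i|\le\ip{\sum c_iz_i}{f_\sigma-f_{\sigma'}}\le2B\norm{\sum c_iz_i}$.
\end{proof}

\subsection{Problem setting}

The noise $\epsilon_N=(\epsilon_i)_i$ is i.i.d., independent of the design, and satisfies $\E e^{\ip v{\epsilon_i}}\le e^{|v|^2/2}$. We assume $0\le\delta^2\le N$. For $\delta=\alpha=0$ we read \eqref{eq:tik} as minimum norm interpolation.

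Fix $s\in[2,\infty]$ and let $t\in[1,2]$ be its conjugate exponent. The source set is
\[
\Omega_s(\mu)=\{f^\dagger\in X:\ r^\dagger=A_\mu^*w\in\partial R(f^\dagger)\text{ for some }w\text{ with }\norm w_{L^s(\mu)}\le1\}.
\]
Up to scaling, the source condition in \cite[assumption 5.1]{BBHR} implies the case $s=\infty$, $t=1$. For $p>1$ the source term is
\begin{equation}\label{eq:calR}
\calR(\beta,\bu;f^\dagger)=\inf_{\bar w\in V_N}\Big\{\frac1q\norm{r^\dagger-\Abu^*\bar w}_{X^*}^q+\frac\beta2\norm{\bar w}_{V_N}^2\Big\}.
\end{equation}
The error is measured by $D_R(f,f^\dagger)=\ip{r-r^\dagger}{f-f^\dagger}$ with $r\in\partial R(f)$. For $f=\fdan$ we use the subgradient given by the optimality condition. Our lower bounds hold for any choice.

The space $X$ is \emph{2-convex} if its modulus of convexity is at least quadratic. Examples are Hilbert spaces and, for $1<p\le2$, the spaces $L^p$, $\ell^p$ and the Besov spaces $B_{pp}$ with wavelet norms. Such a space is reflexive, its dual has type 2, and it has some type $\tau\in(1,2]$, meaning that
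\[
\E\Big\|\sum\pm f_j\Big\|\le C\Big(\sum\norm{f_j}^\tau\Big)^{1/\tau}
\]
for random signs \cite{LT,SKHK}. Random signs in \eqref{eq:phi} therefore give $\phi(n)\lesssim n^{-1/2}$. For $1<p\le2$ and $f^\dagger\in\Omega_s(\mu)$ we have $\norm{f^\dagger}^{p-1}=\norm{r^\dagger}\le1$. Hence the Xu--Roach inequality \cite[theorem 2.40]{SKHK} yields
\begin{equation}\label{eq:xr}
D_R(f,f^\dagger)\gtrsim\max\{\norm f,\norm{f^\dagger}\}^{p-2}\norm{f-f^\dagger}^2\gtrsim\min\{\norm{f-f^\dagger}^2,\norm{f-f^\dagger}^p\}.
\end{equation}

\section{Bounds on the source term}\label{sec:source}

No convexity of the norm is assumed in this section.

\subsection{A sampling inequality for arbitrary designs}

The two results below do not use the normalization $|A_uf|\le\norm f$. The first is a margin bound of the classical kind (cf.~\cite{Bart}).

\begin{lemma}\label{lem:tail}
There is $C_0=C_0(m)\geq1$ with the following property. If $1\le n\le N$, $\lambda>0$ and $\lambda\ge C_0\phi(n)$, then
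\[
\Delta(\lambda)=\sup_{\norm f\le1}\big[\mu(|Af|>C_0\lambda)-C_0\,\mu_N(|Af|\ge\lambda)\big]
\]
satisfies $\Prob\big(N\Delta(\lambda)>C_0(n\log^2(eN/n)+x)\big)\le4me^{-x}$ for all $x\ge1$.
\end{lemma}

\begin{proof}
The bracket is lower semicontinuous in $f$, so the supremum may be taken over a countable set. Fix a unit vector $v$ and let $g_f(u)=\ip{A_uf}v$ for $\norm f\le1$.

On any $2N$ points consider the functions $\min\{1,(g_f/\lambda-1)_+\}$. If they $c$-shatter $n$ points, then the $g_f$ $c\lambda$-shatter these points, which \eqref{eq:vphi} excludes for $C_0>2/c$. Proposition \ref{prop:RV}(i) gives a uniform $\frac14$-net with at most $e^H$ elements, where $H=Cn\log^2(eN/n)$. Thresholding the net at $\frac12$ gives at most $e^H$ sets of indices. For each $f$, one of them, $T$, satisfies $\{g_f>2\lambda\}\subset T\subset\{g_f\ge\lambda\}$.

Put $y=36(H+x)$ and consider the event that
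\[
N\mu(g_f>2\lambda)>4N\mu_N(g_f\ge\lambda)+y\quad\text{for some }f.
\]
Draw a second sample of size $N$. By Chebyshev's inequality it has, with conditional probability at least $\frac12$, at least $\frac N2\mu(g_f>2\lambda)$ points in $\{g_f>2\lambda\}$. Then some $T$ has $n_1$ indices in the first sample and $n_2>2n_1+y/2$ in the second. In particular $n_2-n_1\ge|T|/3$ and $|T|\ge y/2$.

Now exchange the $i$th points of the two samples independently at random. For fixed $T$, Hoeffding's inequality bounds the probability of $n_2-n_1\ge|T|/3$ by $e^{-|T|/18}$. Our event therefore has probability at most $2e^{H-y/36}=2e^{-x}$. Summing over the $2m$ signed coordinate vectors $v$ proves the claim.
\end{proof}

\begin{prop}\label{prop:samp}
Let $\phi(n)\le\kappa n^{-a}$ for $n\le N$, where $0<at\le1$. Then
\begin{equation}\label{eq:samp}
\norm{Af}_{L^t(\mu)}\le C\norm{Af}_{L^t(\mu_N)}+\xi\norm f\qquad\text{for all }f\in X,
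\end{equation}
where $\norm\xi_{(k)}\le C_k\kappa N^{-a}$ if $at<1$, and $\norm\xi_{(k)}\le C_k\kappa N^{-a}\log^{3/t}(eN)$ if $at=1$. The constant $C$ depends only on $a,t,m$, and $C_k$ in addition on $k$.
\end{prop}

\begin{proof}
Let $J=\lfloor\log_2N\rfloor$ and $\lambda_j=C_0\kappa2^{-ja}$. For $\norm f\le1$ we have $|Af|\le\phi(1)\le\kappa$, and hence pointwise
\[
|Af|^t\lesssim\lambda_J^t+\sum_{j=0}^J\lambda_j^t\,{\bf1}\{|Af|>C_0\lambda_j\},\qquad
\sum_{j=0}^J\lambda_j^t\,{\bf1}\{|Af|\ge\lambda_j\}\lesssim|Af|^t.
\]
Integrate the first inequality against $\mu$ and the second against $\mu_N$. This gives \eqref{eq:samp} with $\xi^t=C(\lambda_J^t+\sum_j\lambda_j^t\Delta(\lambda_j))$. By lemma \ref{lem:tail} with $n=2^j$,
\[
\norm{\xi^t}_{(k)}\lesssim\kappa^tN^{-at}\sum_{j=0}^J(2^j/N)^{1-at}\log^2(eN/2^j).
\]
The sum is bounded if $at<1$ and is $O(\log^3(eN))$ if $at=1$.
\end{proof}

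\subsection{Invariant designs}

For general designs the exponent cannot exceed $1/t$, because the sample may miss an informative set of mass $1/N$. We now show that symmetry removes this restriction.

\begin{assumption}\label{ass:inv}
A compact group $G$ acts continuously and transitively on $U$, and $\mu$ is the invariant probability measure. There are uniformly bounded linear operators $T_\omega$ on $X$ with
\[
(AT_\omega f)(u)=(Af)(\omega^{-1}u),\qquad\omega\in G.
\]
The space $X$ has type $\tau>t$.
\end{assumption}

For bounded sources $t=1$, so the condition on the type holds in every 2-convex space.

\begin{thm}\label{thm:inv}
Under assumptions \ref{ass:a} and \ref{ass:inv}, inequality \eqref{eq:samp} holds with $\norm\xi_{(k)}\lesssim\kappa N^{-a}$, for every $a>0$.
\end{thm}

The idea is to apply proposition \ref{prop:samp} to a norm that already contains the left hand side of \eqref{eq:samp}. For $\gamma>0$ let $\phi_\gamma$ be the shattering numbers of $A$ with respect to
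\[
\norm f_\gamma=\norm{Af}_{L^t(\mu)}+\gamma\norm f .
\]

\begin{lemma}\label{lem:translate}
Suppose assumptions \ref{ass:a} and \ref{ass:inv} hold with $a>1/\tau$, and let $b=(at+1-t/\tau)^{-1}$. Then $b<1$, $abt<1$, and
\[
\phi_\gamma(n)\le C(\kappa n^{-a}/\gamma)^b\qquad\text{for all }n\text{ and }\gamma,
\]
with $C$ independent of $n$, $\gamma$ and $\kappa$.
\end{lemma}

\begin{proof}
The two inequalities for $b$ restate $a>1/\tau$ and $t<\tau$. Let $0<\lambda<\phi_\gamma(n)$ and $\ell=\lfloor c\lambda^t\rfloor$, where the small absolute constant $c$ is fixed below. We must show that $\lambda^{1/b}\lesssim\kappa n^{-a}/\gamma$. If $\ell<3$, then $\lambda$ is bounded, and $\lambda^{1/b}\lesssim\lambda\le\phi(n)/\gamma$. So assume $\ell\ge3$.

Lemma \ref{lem:shatter}(a) gives points $x_i\in U$, vectors $|v_i|\le1$ and elements $f_\sigma=-f_{-\sigma}$ with $\norm{f_\sigma}_\gamma\le1$ and $\ip{A_{x_i}f_\sigma}{v_i}=\lambda\sigma_i$. Choose $\omega_1,\dots,\omega_\ell\in G$ and $\sigma^1,\dots,\sigma^\ell\in\{\pm1\}^n$ independently and uniformly. Set
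\[
F=\sum_{j=1}^\ell T_{\omega_j}f_{\sigma^j},\qquad z_{ij}=A_{\omega_jx_i}^*v_i\in\Dic .
\]
Then
\[
\ip{z_{ij}}F=\lambda\sigma_i^j+E_{ij},\qquad E_{ij}=\sum_{l\ne j}\big\langle(Af_{\sigma^l})(\omega_l^{-1}\omega_jx_i),v_i\big\rangle.
\]
Given the $\omega_j$, the terms of $E_{ij}$ are independent and symmetric. For $l\neq j$ the point $\omega_l^{-1}\omega_jx_i$ has law $\mu$, and $\norm{Af_\sigma}_{L^t(\mu)}\le1$. Since $t\le2$, it follows that $\E|E_{ij}|^t\le\ell$.

Call $(i,j)$ \emph{bad} if $|E_{ij}|>\lambda/2$. This has probability at most $4c$. Put $n'=n\ell$, and fix the $\omega_j$ so that the mean number of bad pairs over the signs is at most $4cn'$. By symmetry and the type inequality, the mean of $\norm F$ over the signs is at most $C\ell^{1/\tau}/\gamma$. Markov's inequality shows that at least $2^{n'-1}$ sign arrays have at most $16cn'$ bad pairs and satisfy $\norm F\le B:=4C\ell^{1/\tau}/\gamma$.

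For small $c$ there are at most $2^{n'/4}$ ways to choose the bad set and the signs on it. So for one bad set, at least $2^{3n'/4-1}>2^{3n'/8}$ different sign patterns occur on its complement. Each is realized with margin $\lambda/2$ in the ball of radius $B$. Lemma \ref{lem:shatter}(b) for the original norm gives
\[
\gamma\lambda\ell^{-1/\tau}\lesssim\phi(\lceil n\ell/16\rceil)\lesssim\kappa(n\ell)^{-a}.
\]
Since $\ell\simeq\lambda^t$, this is the required bound.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:inv}]
If $a\le1/\tau$, then $at<1$ and proposition \ref{prop:samp} applies. Otherwise lemma \ref{lem:translate} lets us apply that proposition to $\norm\cdot_\gamma$ with exponent $ab$. We obtain
\[
\norm{Af}_{L^t(\mu)}\le C\norm{Af}_{L^t(\mu_N)}+\xi_\gamma\big(\norm{Af}_{L^t(\mu)}+\gamma\norm f\big),\qquad\norm{\xi_\gamma}_{(k)}\le C_k(\kappa N^{-a}/\gamma)^b,
\]
with constants independent of $\gamma$. Define
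\[
\xi=\sup_{\norm f\le1}\big(\norm{Af}_{L^t(\mu)}-2C\norm{Af}_{L^t(\mu_N)}\big).
\]
If $\xi_\gamma\le\frac12$, absorbing the term $\xi_\gamma\norm{Af}_{L^t(\mu)}$ gives $\xi\le\gamma$. Hence $\Prob(\xi>\gamma)\le(2C_k)^k(\kappa N^{-a}/\gamma)^{bk}$ for all $k$ and $\gamma$. Integrating this tail bound proves the claim.
\end{proof}

\subsection{The source term}

Define
\begin{equation}\label{eq:rho}
\rho_N=\begin{cases}
N^{-a}&\text{under assumption \ref{ass:inv}},\\
N^{-\min\{a,1/t\}}&\text{for an arbitrary design, if }at\ne1,\\
N^{-a}\log^{3/t}(eN)&\text{for an arbitrary design, if }at=1.
\end{cases}
\end{equation}

\begin{prop}\label{prop:source}
Suppose assumption \ref{ass:a} holds and $r^\dagger=A_\mu^*w$ with $\norm w_{L^s(\mu)}\le1$. There are random variables $W,\xi\geq0$ with $\E W^2\lesssim1$ and $\norm\xi_{(k)}\lesssim\rho_N$ such that
\begin{equation}\label{eq:We}
\ip{r^\dagger}f\le W\norm{\Abu f}_{V_N}+\xi\norm f\qquad\text{for all }f\in X.
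\end{equation}
In particular, $\E\,\calR(\beta,\bu;f^\dagger)\lesssim\beta+\rho_N^q$ for all $\beta>0$.
\end{prop}

\begin{proof}
By the Hahn--Banach theorem, \eqref{eq:We} gives $\bar w$ with $\norm{\bar w}_{V_N}\le W$ and $\norm{r^\dagger-\Abu^*\bar w}\le\xi$. This proves the last claim. If $at\le1$ or assumption \ref{ass:inv} holds, \eqref{eq:We} follows from H\"older's inequality and \eqref{eq:samp}. Two cases remain.

\emph{Case 1: $s<\infty$ and $at>1$.} Decreasing $a$, we may assume $1/t<a<1$. Let $U_0=\{|w|\le1\}$ and $U_j=\{2^{j-1}<|w|\le2^j\}$ for $j\geq1$. Then $\theta_j=\mu(U_j)\lesssim2^{-js}$. We claim that
\[
\int_{U_j}|Af|\,d\mu\le C\int_{U_j}|Af|\,d\mu_N+\xi_j\norm f,\qquad\norm{\xi_j}_{(k)}\lesssim\min\{\theta_j,\theta_j^{1-a}N^{-a}\}.
\]
The inequality always holds with $\xi_j=\theta_j$. If $N\theta_j\ge1$, then at least $N\theta_j/2$ sample points fall in $U_j$, except with probability $e^{-N\theta_j/8}$. On that event we condition on their number and apply proposition \ref{prop:samp} in $L^1(\mu(\cdot\,|\,U_j))$. This proves the claim.

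Multiplying by $2^j$ and summing gives \eqref{eq:We} with $W=C(1+\norm w_{L^2(\mu_N)})$ and $\xi=\sum_j2^j\xi_j$. Since $1-s+sa>0$,
\[
\norm\xi_{(k)}\lesssim\sum_j\min\{2^{j(1-s)},2^{j(1-s+sa)}N^{-a}\}\lesssim N^{-1+1/s}.
\]

\emph{Case 2: $s=\infty$ and $a>1$.} We represent half of the remaining mass of $\mu$ at each of several stages. Fix $a'\in(1/a,1)$ and a large integer $L$. For $0\le j<J$ put
\[
d_j=\lceil2^{a'(J-j)}\rceil,\qquad n_j=Ld_j,\qquad M_j=2^{j+1}n_j,\qquad\lambda_j=C_0\kappa d_j^{-a}.
\]
Then $\sum_jM_j\lesssim2^J$. Take the largest $J\geq0$ with $\sum_jM_j\le N$, so that $2^{-J}\lesssim1/N$. Choose disjoint blocks $B_j$ of $M_j$ indices and set
\[
\pi_j(f)=\lambda_j\norm f+2\Big(\frac{C_0}{n_j}\sum_{i\in B_j}|A_{u_i}f|^2\Big)^{1/2}.
\]

Start with $h_0=1$. At stage $j$ we have $h_j:U\to[0,1]$, determined by the earlier stages, with $\int h_j\,d\mu=2^{-j}$. Keep each $u_i$, $i\in B_j$, with probability $h_j(u_i)$. Except with probability $e^{-n_j/4}$ at least $n_j$ points are kept, and the first $n_j$ of them are i.i.d.~from $\nu_j=2^jh_j\mu$. If $L$ is large, lemma \ref{lem:tail} for this sample, with $n=x=d_j$, gives $\Delta(\lambda_j)\le\frac14$ except with probability $4me^{-d_j}$. If either exception occurs, we stop.

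Otherwise we apply the bound $\Delta(\lambda_j)\le\frac14$ to $\lambda_jf/\pi_j(f)$. With Chebyshev's inequality it gives
\[
\nu_j\big(|Af|>C_0\pi_j(f)\big)\le\tfrac12\qquad\text{for all }f.
\]
So for each $f$ there is a function $\chi$ with
\[
0\le\chi\le h_j,\qquad\int\chi\,d\mu=2^{-j-1},\qquad\ip{A_\mu^*(\chi w)}f-C_02^{-j}\pi_j(f)\le0.
\]
The first two conditions define a weakly compact convex subset of $L^2(\mu)$. The last expression is continuous and affine in $\chi$, and concave in $f$. By the minimax theorem one $\chi$ serves all $f$. We take the one of least $L^2(\mu)$ norm, which is a measurable choice because countably many $f$ suffice. We then put $h_{j+1}=h_j-\chi$.

Let $j_*$ be the stage at which we stop, with $j_*=J$ if no exception occurs. Then
\[
\ip{r^\dagger}f\le C_0\sum_{j<J}2^{-j}\pi_j(f)+2^{-j_*}\norm f.
\]
Since $aa'>1$, we have $\sum_j2^{-j}\lambda_j\lesssim2^{-J}$. Moreover $\E2^{-kj_*}\lesssim2^{-kJ}+\sum_j2^{-kj}e^{-d_j}\lesssim2^{-kJ}$. Finally, we average the inequality over the $N$ cyclic shifts of the sample. This preserves the moment bounds. By Jensen's inequality the square root in $\pi_j$ averages to at most $(C_02^{j+1})^{1/2}\norm{\Abu f}_{V_N}$. Thus \eqref{eq:We} holds with a constant $W$ and $\norm\xi_{(k)}\lesssim1/N$.
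\end{proof}

\section{The $p$-homogeneous regularizer and convergence rates}\label{sec:rates}

\begin{thm}\label{thm:upper}
Let $X$ be 2-convex and $1<p\le2$, and suppose assumption \ref{ass:a} holds with $a\ge\frac12$. Then for every design $\mu$ and every $f^\dagger\in\Omega_s(\mu)$,
\[
\E D_R(\fdan,f^\dagger)\lesssim\Big(\frac{\delta^2}N\Big)^{\frac{2a}{4a+1}}+\rho_N^2\qquad\text{for}\qquad\alpha=\Big(\frac{\delta^2}N\Big)^{\frac{2a}{4a+1}},
\]
where $\rho_N$ is given by \eqref{eq:rho}.
\end{thm}

\begin{proof}
Write $h=\fdan-f^\dagger$, $x=\norm{\Abu h}_{V_N}$, $y=\norm h$ and $D=D_R(\fdan,f^\dagger)$. First let $\delta>0$. Pairing the optimality condition with $h$, as in \cite{BBHR}, gives
\begin{equation}\label{eq:basic}
x^2+\alpha D=-\alpha\ip{r^\dagger}h+\delta\ip{\epsilon_N}{\Abu h}_{V_N}.
\end{equation}
We bound the right hand side by \eqref{eq:We} and lemma \ref{lem:noise}, and eliminate $x$ by Young's inequality. With $\zeta=2/(2a+1)\le1$ we get
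\begin{equation}\label{eq:young}
D\le\alpha W^2+\xi y+\alpha^{-1}(\delta^2/N)^{1-\zeta/2}Z'y^\zeta,
\end{equation}
where $Z'=CZ^{2-\zeta}$ has bounded moments. By the choice of $\alpha$ the last term equals
\[
Z'\alpha^{1-\zeta}(\sqrt\alpha\,y)^\zeta\le Z'(\alpha+\sqrt\alpha\,y).
\]
Hence
\[
D\le\alpha(W^2+Z')+Sy,\qquad S=\xi+\sqrt\alpha\,Z'.
\]
This also holds for $\delta=\alpha=0$. In that case $\Abu h=0$ and the subgradient at $\fdan$ lies in the range of $\Abu^*$, so $D=-\ip{r^\dagger}h\le\xi y$.

By \eqref{eq:xr} we have $y\lesssim D^{1/2}+D^{1/p}$. Young's inequality now gives $D\lesssim\alpha(W^2+Z')+S^2+S^q$. We take expectations and use $q\ge2$, $\alpha\le1$ and $\rho_N\lesssim1$.
\end{proof}

\begin{rem}
The parameter choice depends on neither $\mu$ nor $s$. In a Hilbert space the first term is the rate of \cite{BM} for eigenvalue decay $n^{-2a}$ and source exponent $\frac12$. For $s=\infty$ and $a>\frac12$, proposition \ref{prop:source} gives \eqref{eq:Q} with $Q>q/2$. The alternative estimate $\max\{\delta,N^{-2Q/q}\}$ of \cite{BBHR} then improves on their standard estimate when $N^{-2Q/q}\le\delta\ll1/N$. This is the improvement they conjectured. Theorem \ref{thm:upper} is at least as good as both estimates, because $(\delta^2/N)^{2a/(4a+1)}\le\max\{\delta,N^{-2a}\}$.
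\end{rem}

Without any convexity of the norm the same argument gives a weaker rate.

\begin{prop}
Let $p=1$, and suppose assumption \ref{ass:a} holds with $a>\frac12$. If $f^\dagger\in\Omega_s(\mu)$ and $\norm{f^\dagger}\le1$, then any measurable solution of \eqref{eq:tik} satisfies
\[
\E D_R(\fdan,f^\dagger)\lesssim\alpha+\rho_N\qquad\text{for}\qquad\alpha=(\delta^2/N)^{\frac a{2a+1}}.
\]
\end{prop}

\begin{proof}
Now \eqref{eq:young} reads $D\le\alpha W^2+\xi y+\alpha Z'y^\zeta$. Since $\norm{\fdan}-\norm{f^\dagger}\le D+\ip{r^\dagger}h$, identity \eqref{eq:basic} also gives $y\le2+\alpha Z'y^\zeta$. Both bounds remain true for $\alpha=0$. As $\zeta<1$, all moments of $y$ are bounded, and the claim follows.
\end{proof}

\section{Optimality of the rates}\label{sec:lower}

In this section $X$ is 2-convex and the noise is standard Gaussian. Set
\[
\M_\mu(N,\delta)=\inf_{\hat f}\sup_{f^\dagger\in\Omega_s(\mu)}\E D_R(\hat f,f^\dagger),\qquad\M(N,\delta)=\sup_\mu\M_\mu(N,\delta).
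\]
The estimators $\hat f$ may use $\mu$, although \eqref{eq:tik} does not.

\subsection{Arbitrary designs}

\begin{thm}\label{thm:minimax}
Let $V=\R$.
\begin{itemize}
\item[(i)] If $p=2$ and $\phi(n)\simeq n^{-a}$ with $a\ne1-1/s$, then for all $N$ and $0\le\delta^2\le N$,
\begin{equation}\label{eq:minimax}
\M(N,\delta)\simeq(\delta^2/N)^{\frac{2a}{4a+1}}+N^{-2\min\{a,\,1-1/s\}}.
\end{equation}
The lower bound also holds for $a=1-1/s$.
\item[(ii)] If $p=2$ and $A$ is any operator of infinite rank, then
\[
\Phi_N^2\lesssim\M(N,0)\lesssim\Phi_N^2\log^{6/t}(eN),\qquad\Phi_N=\max_{n\le N}(n/N)^{1/t}\phi(n).
\]
\item[(iii)] For $1<p<2$ and $a\ge\frac12$, $a\ne1-1/s$, there is an operator on $X=L^p(0,1)$ that satisfies assumption \ref{ass:a} and \eqref{eq:minimax}.
\end{itemize}
\end{thm}

There are two difficulties. The source set is not convex, and a noise-free observation may carry unlimited information. We therefore prescribe the observed values exactly, and then choose a design for which many of the interpolants satisfy the source condition.

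\begin{lemma}\label{lem:design}
Let $n\ge16$, $0<\theta\le1$, $\Lambda=\theta^{1/t}/512$ and $y>0$, and let $x_0,\dots,x_n\in U$ be distinct. Suppose that for every $\sigma\in\{\pm1\}^n$ there is $f_\sigma$ such that $A_{x_0}f_\sigma$ does not depend on $\sigma$, $A_{x_i}f_\sigma=y\sigma_i$ for $i\ge1$, and
\[
\sum_{i=0}^nc_i^\sigma A_{x_i}^*\in\partial R(f_\sigma),\qquad|c_0^\sigma|\le\frac14,\qquad\sum_{i=1}^n|c_i^\sigma|\le\Lambda.
\]
Assume that
\begin{equation}\label{eq:info}
N\theta\min\{1,y^2/\delta^2\}\le n/8.
\end{equation}
Then there is a design $\mu$ such that every estimator satisfies, for some $f^\dagger\in\Omega_s(\mu)$,
\[
\Prob\Big(\norm{\hat f-f^\dagger}>\frac y{2\phi(\lceil n/16\rceil)}\Big)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
For $i\geq1$ put $k_i^\sigma=\lfloor n|c_i^\sigma|/(64\Lambda)\rfloor$. These integers sum to at most $n/64$, so the vector $k^\sigma$ takes at most $(65e)^{n/64}\le2^{n/8}$ values. One value $k$ is shared by a set $\Sigma$ of at least $2^{7n/8}$ sign vectors. Define
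\[
\mu(\{x_i\})=\frac{\theta(1+k_i)}{4n},\qquad i\geq1.
\]
These masses sum to at most $\theta/2$, and we put the rest at $x_0$. For $\sigma\in\Sigma$ let $w(x_i)=c_i^\sigma/\mu(\{x_i\})$. Then $|w(x_0)|\le\frac12$, and $|w(x_i)|\le256\Lambda/\theta=\frac12\theta^{-1/s}$ for $i\ge1$. Hence $\norm w_{L^s(\mu)}\le1$ and $f_\sigma\in\Omega_s(\mu)$.

Let $\sigma$ be uniform on $\Sigma$. An observation at $x_0$ carries no information about $\sigma$. One at $x_i$ carries at most $\min\{\log2,y^2/(2\delta^2)\}$. By \eqref{eq:info} the total mutual information is at most $n/16$. By lemma \ref{lem:shatter}(b), a ball of the stated radius contains at most $2^{3n/8}$ of the $f_\sigma$. Inequality \eqref{eq:fano} bounds the probability of success by
\[
\frac{n/16+\log2}{(n/2)\log2}<\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:minimax}]
The upper bounds in (i) and (iii) follow from theorem \ref{thm:upper}. For (ii), apply proposition \ref{prop:samp} with $a=1/t$ and $\kappa=N^{1/t}\Phi_N$. The interpolation error then satisfies $\norm h^2\lesssim D\le\xi\norm h$, so $D\lesssim\xi^2$.

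For the lower bounds let $p=2$ and $\gamma=\phi(n+1)/2$. By lemma \ref{lem:shatter}(a) there are points $x_0,\dots,x_n$ with $\norm{\sum c_iA_{x_i}^*}\ge\gamma\sum|c_i|$ for all $c$, and they are necessarily distinct. Put $y=\Lambda\gamma^2$, and let $f_\sigma$ be the minimum norm interpolant of the values $0,y\sigma_1,\dots,y\sigma_n$. By duality $\norm{f_\sigma}\le y/\gamma$. The Lagrange multiplier rule gives a subgradient $\sum c_i^\sigma A_{x_i}^*$ of norm $\norm{f_\sigma}$, so $\sum|c_i^\sigma|\le y/\gamma^2=\Lambda$. Lemma \ref{lem:design} and \eqref{eq:xr} show that
\begin{equation}\label{eq:low}
\M(N,\delta)^{1/2}\gtrsim\theta^{1/t}\,\frac{\phi(n+1)^2}{\phi(\lceil n/16\rceil)}\qquad\text{whenever \eqref{eq:info} holds.}
\end{equation}

(i) The right hand side of \eqref{eq:low} is of order $\theta^{1/t}n^{-a}$, and $y\lesssim n^{-2a}$. Condition \eqref{eq:info} holds for each of the pairs
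\[
(n,\theta)=(16N,\,1),\qquad(16,\,1/N),\qquad\big(\lceil C(N/\delta^2)^{\frac1{4a+1}}\rceil,\,1\big),
\]
the last for $\delta>0$ and large $C$. They give the lower bounds $N^{-2a}$, $N^{-2/t}$ and $(\delta^2/N)^{2a/(4a+1)}$.

(ii) Let $n_*$ attain the maximum in $\Phi_N$. If $n_*\ge17$, take $n=n_*-1$ and $\theta=n/(8N)$. Maximality gives $\phi(\lceil n/16\rceil)\le17\phi(n_*)$, so the right hand side of \eqref{eq:low} is $\gtrsim\Phi_N$. If $n_*\le16$, then $\Phi_N\lesssim N^{-1/t}$, and we use the pair $(16,1/N)$ together with $\phi(17)>0$.

(iii) Let $U=\{0,1,2,\dots\}$, let $\psi_1,\psi_2,\dots$ be the nonconstant Walsh functions, and put
\[
A_0f=\int_0^1f,\qquad A_jf=j^{1/2-a}\int_0^1f\psi_j .
\]
Among $n$ distinct points of $U$, at least half are $\ge\lfloor n/2\rfloor$. Random signs on these points and Khintchine's inequality give $\phi(n)\lesssim n^{-a}$.

Define $y_0$ by $(2y_0)^{p-1}=\frac14$, and let $y=\frac12y_0\Lambda n^{-2a}$. For $v\in\R^n$ let $\Psi(v)$ be the minimum of $R(f)$ subject to $A_0f=y_0$ and $A_jf=v_j$, $1\le j\le n$. We use $|\int f|\le\norm f_{L^p}\le\norm f_{L^2}$ and the test function $y_0+\sum_jj^{a-1/2}v_j\psi_j$. This gives
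\[
0\le\Psi(v)-y_0^p/p\le2y_0^{p-2}y^2n^{2a}\qquad\text{for }\max_j|v_j|\le2y.
\]
Let $f_\sigma$ attain $\Psi(y\sigma)$, with multipliers $c_j^\sigma$. The subgradient inequality at $v_j=y\sigma_j+y\operatorname{sign}c_j^\sigma$ yields
\[
\sum_{j\ge1}|c_j^\sigma|\le2y_0^{p-2}yn^{2a}\le\Lambda.
\]
The number $c_0^\sigma$ is the integral of the subgradient, so $|c_0^\sigma|\le\norm{f_\sigma}^{p-1}\le(2y_0)^{p-1}=\frac14$. Lemma \ref{lem:design} again gives an error $\gtrsim\theta^{1/t}n^{-a}$ in norm, and we conclude as in (i).
\end{proof}

For given $N$ and $\delta$, the construction in (iii) uses only dyadic step functions of one level, and these form a finite dimensional $\ell^p$ space. The lower bound therefore also holds for wavelet Besov norms, with an operator that depends on $N$ and $\delta$ and a constant $\kappa$ that does not.

\begin{cor}\label{cor:Q}
Let $V=\R$ and $1<p\le2$, and let $A$ have infinite rank. Call $Q>0$ admissible if \eqref{eq:Q} holds uniformly in $\beta$, $N$, $\mu$ and $f^\dagger\in\Omega_s(\mu)$.
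\begin{itemize}
\item[(i)] A number $Q<q(1-1/s)$ is admissible if and only if $\phi(n)\lesssim n^{-Q/q}$.
\item[(ii)] The number $q(1-1/s)$ is admissible if assumption \ref{ass:a} holds with $a>1-1/s$. No larger number is ever admissible.
\end{itemize}
In particular, some $Q>q/2$ is admissible if and only if $s>2$ and $\phi(n)\lesssim n^{-a}$ for some $a>\frac12$.
\end{cor}

\begin{proof}
Sufficiency is proposition \ref{prop:source}. Let $Q$ be admissible, and let $\eta$ be the distance from $A_\mu^*w$ to the range of $\Abu^*$. By reflexivity every element of $X^*$ is a subgradient of $R$. Letting $\beta\to0$ therefore gives $\E\eta^q\lesssim N^{-Q}$ whenever $\norm w_{L^s(\mu)}\le1$. For the penalty $\frac12\norm\cdot^2$ the interpolation error satisfies $\norm h^2\lesssim D\le\eta\norm h$, so $\E D\lesssim N^{-2Q/q}$. By theorem \ref{thm:minimax}(ii),
\[
\max\{\phi(N),N^{-1/t}\phi(1)\}\le\Phi_N\lesssim N^{-Q/q}.\qedhere
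\]
\end{proof}

\subsection{Invariant designs}

\begin{thm}\label{thm:invlower}
Let $p=2$. Suppose assumption \ref{ass:inv} holds and $\phi(n)\simeq n^{-a}$ with $a>1/\tau$. Then for $0<\delta^2\le N$,
\[
\Big(\frac{\delta^2}N\Big)^{\frac{2a}{4a+1}}+\Big(N\log\Big(e+\frac{N^{-2a}}\delta\Big)\Big)^{-2a}\lesssim\M_\mu(N,\delta)\lesssim\Big(\frac{\delta^2}N\Big)^{\frac{2a}{4a+1}}+N^{-2a}.
\]
The lower bound remains true for dependent design points, provided that each has law $\mu$ and that they are chosen independently of $f^\dagger$ and the noise.
\end{thm}

\begin{proof}
The upper bound is theorem \ref{thm:upper}. For the lower bound let $n\ge32$ and $\gamma=c_1n^{-a}$, and take the $f_\sigma$ of lemma \ref{lem:shatter}(a) with $y=\phi(n)/2$.

Suppose that for some $\sigma'$, more than $2^{3n/8}$ of them satisfy $\norm{A(f_\sigma-f_{\sigma'})}_{L^t(\mu)}\le\gamma$. These lie in a $\norm\cdot_\gamma$-ball of radius $3\gamma$. Lemmas \ref{lem:shatter}(b) and \ref{lem:translate} then give
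\[
c_1^{-1}\lesssim\phi_\gamma(\lceil n/16\rceil)\lesssim c_1^{-b}.
\]
Since $b<1$, we can fix $c_1$ so small that this is false. A greedy selection now gives at least $2^{5n/8}$ elements $f_j$ of the unit ball whose images are $\gamma$-separated in $L^t(\mu)$.

Put $\varrho=\gamma/2$ and let $\tilde f_j$ minimize
\[
\tfrac12\norm f^2+\norm{A(f-\varrho f_j)}_{L^t(\mu)}.
\]
The optimality condition says that $\tilde f_j\in\Omega_s(\mu)$. Comparison with $\varrho f_j$ gives $\norm{\tilde f_j}\le\varrho$ and $\norm{A(\tilde f_j-\varrho f_j)}_{L^t(\mu)}\le\varrho^2/2$. So the $A\tilde f_j$ are $\varrho^2$-separated in $L^t(\mu)$, and hence in $L^2(\mu)$.

We use lemma \ref{lem:entropy} twice, noting that $\varrho^{-1/a}\simeq n$. For small $c_2$, a ball in $X$ of radius $c_2\varrho$ contains at most $2^{n/8}$ of the $\tilde f_j$. For large $C_2$, all the $A\tilde f_j$ are covered by $2^{n/8}$ balls in $L^2(\mu)$ of radius $C_2\varrho^2$. One of these balls contains at least $2^{n/2}$ of them, and we put the uniform prior on those.

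The capacity formula for the Gaussian channel and Jensen's inequality bound the mutual information by $\frac{mN}2\log(1+Cn^{-4a}/\delta^2)$. This uses only the marginal laws of the $u_i$. The bound is at most $n/16$ if $n$ is a large multiple of either
\[
(N/\delta^2)^{\frac1{4a+1}}\qquad\text{or}\qquad N\log(e+N^{-2a}/\delta).
\]
For both choices \eqref{eq:fano} shows that the error exceeds $c_2\varrho\simeq n^{-a}$ with probability at least $\frac12$.
\end{proof}

Under these hypotheses stratified sampling and randomly rotated grids cannot improve the order of the risk when $\delta\gtrsim N^{-2a}$. For noise that is polynomially small in $N$, they can gain at most logarithmic factors.

\section{Besov penalties and random angle X-ray tomography}\label{sec:appl}

\subsection{Besov regularizers}

A wavelet Besov space $B_{pp}$ is isometric to $\ell^p$, with the normalized wavelets $e_\lambda$ as unit vectors. In this notation \cite[assumption 5.3]{BBHR} reads $\sum_\lambda\norm{Ae_\lambda}_\infty^q<\infty$. Summability with any smaller exponent already gives $Q>q/2$ for bounded sources.

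\begin{prop}
Let $1<p\le2$. If $\sum_\lambda\norm{Ae_\lambda}_\infty^\nu<\infty$ for some $0<\nu\le q$, then assumption \ref{ass:a} holds with $a=\frac12+\frac1\nu-\frac1q$.
\end{prop}

\begin{proof}
Order the nonzero $\norm{Ae_\lambda}_\infty$ decreasingly. Given $z_1,\dots,z_n\in\Dic$, let $E$ be the space of all $c\in\R^n$ with $\ip{\sum c_iz_i}{e_\lambda}=0$ for $\lambda\le n/2$. Let $c$ be a standard Gaussian vector in $E$. The variances of its coordinates are at most one and sum to $\dim E\ge n/2$, so $\E\sum|c_i|\gtrsim n$. On the other hand,
\[
\E\Big\|\sum c_iz_i\Big\|_{\ell^q}\lesssim\sqrt n\Big(\sum_{\lambda>n/2}\norm{Ae_\lambda}_\infty^q\Big)^{1/q}\lesssim n^{\frac12+\frac1q-\frac1\nu}.
\]
The minimum in \eqref{eq:phi} is at most the quotient of these two expectations.
\end{proof}

\subsection{Semidiscrete Radon transform}

Let $\mathbb D$ be a disc centred at the origin and $U=S^1$. The semidiscrete Radon transform of \cite{BBHR}, with detector cells $I_j$ centred at $s_j$ and detector profile $\psi$, is
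\[
[(Af)(u)]_j=\int_{\mathbb D}f(x)\,\psi\Big(\frac{x\cdot u-s_j}{|I_j|}\Big)dx,\qquad j=1,\dots,m,
\]
up to a normalizing constant.

\begin{cor}\label{cor:xray}
Let $\psi\in C^k$ with $k\ge1$, and let $X$ be 2-convex and continuously embedded in $L^2(\mathbb D)$. Let $1<p\le2$, $f^\dagger\in\Omega_\infty(\mu)$ and $\alpha=(\delta^2/N)^{\frac{2k+1}{4k+3}}$. Then
\[
\E D_R(\fdan,f^\dagger)\lesssim\Big(\frac{\delta^2}N\Big)^{\frac{2k+1}{4k+3}}+\begin{cases}N^{-2k-1}&\text{for uniformly distributed angles},\\N^{-2}&\text{for any distribution of the angles}.\end{cases}
\]
\end{cor}

\begin{proof}
The operator $A:L^2(\mathbb D)\to C^k(S^1;V)$ is bounded. We estimate its shattering numbers by combining local cancellation with random signs, as in \cite{Mak,SX}. Let $\ell=km+1$, $n\geq2\ell$ and $z_i=A_{x_i}^*v_i$ for $i\le n$. Divide the circle into $\lfloor n/(2\ell)\rfloor$ equal arcs. There are at least $n/(2\ell)$ disjoint groups of $\ell$ indices such that the points of each group share an arc.

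In each group choose $c_i$ with $\sum|c_i|=1$ and $\sum c_i\ip{P(x_i)}{v_i}=0$ for all $V$-valued polynomials $P$ of degree less than $k$ in the angle. Taylor's formula gives $\norm{\sum c_iz_i}_{L^2}\lesssim n^{-k}$. Averaging the groups with random signs yields $\phi(n)\lesssim n^{-k-1/2}$ for $L^2(\mathbb D)$, and hence for $X$. Theorem \ref{thm:upper} with $a=k+\frac12$ gives the second bound.

Rotations act isometrically on $L^2(\mathbb D)$, so for uniform angles assumption \ref{ass:inv} holds there with $\tau=2$. By the embedding, \eqref{eq:We} holds in $X$ with $\rho_N=N^{-a}$. The proof of theorem \ref{thm:upper} uses nothing else about the design, and the first bound follows.
\end{proof}

The penalty itself need not be rotation invariant, so the corollary covers $\ell^p$ norms of orthonormal wavelet coefficients. For $k=1$ it gives $N^{-3/7}$ at fixed noise and $N^{-9/7}$ at $\delta\simeq1/N$. The corresponding rates in \cite{BBHR}, obtained with larger values of $\alpha$, are $N^{-1/3}$ and $N^{-1}$.

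\section{Conclusions}

For bounded sources the Monte Carlo level $1/N$ can be passed as soon as the shattering numbers decay polynomially faster than $n^{-1/2}$. These numbers determine the minimax rate over all designs at every noise level, and Tikhonov regularization attains it. Rare design points force saturation at $N^{-2}$ in the worst case, and invariance removes this effect.

We have not determined the power of the logarithm at $a=1-1/s$, nor the minimax risk for an invariant design at $\delta=0$. Lower bounds for $p=1$ and the case of infinite dimensional observations also remain open here.

\appendix
\section{Technical lemmas}

A class $F$ of real functions \emph{$\eta$-shatters} a finite set $S$ if there is a function $h$ on $S$ with the following property. For every $S'\subset S$, some $g\in F$ satisfies $g\ge h+\eta$ on $S'$ and $g\le h$ on $S\setminus S'$. Let $v(F,\eta)$ be the largest size of such a set. For the class $F_A=\{\ip\cdot f:\norm f\le1\}$ on $\Dic$, the last step in the proof of lemma \ref{lem:shatter}(b) shows that
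\begin{equation}\label{eq:vphi}
v(F_A,\eta)\ge n\quad\Longrightarrow\quad\phi(n)\ge\eta/2.
\end{equation}

\begin{prop}[{\cite[(1.4) and theorem 1.3]{RV}}]\label{prop:RV}
There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(i)] Let $F$ be bounded by one on a set of $M$ points, and let $v(F,c)\le n\le M$ with $n\geq1$. Then $F$ has a $\frac14$-net in the uniform norm with at most $\exp(Cn\log^2(eM/n))$ elements.
\item[(ii)] Suppose $v(F,K\eta)\le\frac12v(F,\eta)$ for some $K>1$ and all $\eta>0$, and let $\nu$ be a finitely supported probability measure. Then an $\eta$-separated subset of $F$ in $L^2(\nu)$ has at most $\exp(C_Kv(F,c\eta))$ elements, where $C_K$ depends only on $K$.
\end{itemize}
\end{prop}

\begin{lemma}\label{lem:entropy}
Suppose assumption \ref{ass:a} holds, and let $\nu$ be any probability measure on $U$. A ball of radius $B$ in $X$ contains at most $\exp(C(B/\eta)^{1/a})$ elements whose images under $A$ are $\eta$-separated in $L^2(\nu)$. The constant $C$ does not depend on $\nu$.
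\end{lemma}

\begin{proof}
We may assume that the ball is the unit ball and, by the law of large numbers, that $\nu$ is finitely supported. Let $F$ consist of the functions on the disjoint union of $\Dic$ and $\{1,2,\dots\}$ that belong to $F_A$ on $\Dic$ and are bounded by $\kappa j^{-a}$ at $j$. Put $n(\eta)=\lfloor(2\kappa/\eta)^{1/a}\rfloor$. By \eqref{eq:vphi} we have $n(\eta)\le v(F,\eta)\le2n(\eta)$. So proposition \ref{prop:RV}(ii) applies with $K=4^a$. We use it for the law of $A_u^*v$, where $u\sim\nu$ and $v$ is a random coordinate vector.
\end{proof}

The next estimate is the usual peeling argument (cf.~\cite{vdG}).

\begin{lemma}\label{lem:noise}
Suppose assumption \ref{ass:a} holds with $a>\frac12$, or that $a=\frac12$ and $X^*$ has type 2. There is a random variable $Z$ with $\norm Z_{(k)}\lesssim1$ such that
\[
\ip{\epsilon_N}{\Abu h}_{V_N}\le ZN^{-1/2}\norm{\Abu h}_{V_N}^{1-\frac1{2a}}\norm h^{\frac1{2a}}\qquad\text{for all }h\in X.
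\]
\end{lemma}

\begin{proof}
Condition on $\bu$. For $a=\frac12$ take $Z=\sqrt N\norm{\Abu^*\epsilon_N}$, and use symmetrization, Kahane's inequality and type 2. Let $a>\frac12$. Dudley's entropy bound \cite[theorem 8.1.6]{Ver} and lemma \ref{lem:entropy} give
\[
\sup\big\{\sqrt N\ip{\epsilon_N}{\Abu h}_{V_N}:\ \norm h\le1,\ \norm{\Abu h}_{V_N}\le2^{-j}\big\}\le C\big(2^{-j(1-\frac1{2a})}+2^{-j}x_j\big)
\]
with probability at least $1-2e^{-x_j^2}$. Take $x_j=2^{j/(2a)}x$ and a union bound over $j\ge0$. The least admissible $Z$ then satisfies $\Prob(Z>Cx)\le Ce^{-x^2}$ for $x\ge1$.
\end{proof}

Finally, we use Fano's inequality in the following form \cite{DW}. Let $\sigma$ be uniform on a finite set $\Sigma$, and let $I$ be its mutual information with the data. Suppose every ball of radius $B$ contains $f_\sigma$ for at most $n_B<|\Sigma|$ indices $\sigma$. Then every estimator satisfies
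\begin{equation}\label{eq:fano}
\Prob(\norm{\hat f-f_\sigma}\le B)\le\frac{I+\log2}{\log(|\Sigma|/n_B)}.
\end{equation}

\end{document}
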